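\documentclass[12pt]{amsart}

\usepackage{amssymb}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{remark}[lemma]{Remark}

\newcommand{\R}{{\mathbb R}}
\newcommand{\C}{{\mathbb C}}
\newcommand{\E}{{\mathbb E}}
\newcommand{\Prob}{{\mathbb P}}
\newcommand{\cL}{{\mathcal L}}
\newcommand{\Dom}{\operatorname{Dom}}
\newcommand{\Spec}{\operatorname{Spec}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\tr}{\operatorname{tr}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\newcommand{\ess}{\mathrm{ess}}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\Qt}{\ensuremath{(\tilde{\mathrm Q})}}

\title[The Noise Threshold of Quadratic Projection Methods]
{The Noise Threshold of Quadratic Projection Methods}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{document}

\begin{abstract}
We determine how much random error the matrices of the quadratic
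projection method can carry, away from the essential spectrum of a
self-adjoint operator. The answer is given by a Hilbert--Schmidt index
$\nu$ rather than by the norm of the errors, which may tend to
infinity. Suppose that the errors are centred, with independent rows,
small entries and a fourth moment bound, and that the trial spaces
approximate the eigenvectors. If $\nu$ stays below $1$ by a fixed
margin, the method finds isolated eigenvalues and their multiplicities
without pollution. For Gaussian errors with uniformly small entries,
it pollutes above this threshold, and no method can succeed in general
above $\nu=2$. Symmetrising the matrices can cause pollution below the
threshold.
\end{abstract}

\maketitle

\section{Introduction}
\label{s1}

\subsection{Spectral pollution and the quadratic method}
Let $A$ be a self-adjoint operator on an infinite dimensional Hilbert
space, and let $\cL\subset\Dom(A)$ be a trial space with basis
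$e_1,\dots,e_n$. As $\cL$ is refined, the Galerkin eigenvalues can
accumulate at points in a gap of the essential spectrum
$\Spec_\ess(A)$ which do not belong to $\Spec(A)$. This is known as
spectral pollution. The quadratic method, introduced by Davies
\cite{da} and developed in \cite{sh1,lesh}, avoids it at the price of
one more matrix. Put
\[
 [A_0]_{jk}=\langle Ae_k,Ae_j\rangle,\quad
 [A_1]_{jk}=\langle Ae_k,e_j\rangle,\quad
 [A_2]_{jk}=\langle e_k,e_j\rangle,
\]
and $M(z)=A_0-2zA_1+z^2A_2$. The approximate spectral problem is
\[
 (\mathrm Q)\qquad \text{find $\zeta\in\C$ such that }\det M(\zeta)=0 .
\]
Solutions will always be counted with multiplicity.

Every solution of (Q) satisfies
$\dist[\Re\zeta,\Spec(A)]\le|\Im\zeta|$, see \cite{sh1,lesh}. In the
other direction, an isolated eigenvalue of multiplicity $m$ attracts
exactly $2m$ solutions once $\cL$ approximates its eigenspace well
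enough, see \cite{bo,bs2,st}. The essential spectrum need not be
approximated in its entirety \cite{sh2}, and we only consider points
outside it.

\subsection{Inexact coefficients and random errors}
\label{ss12}
In practice one has approximations $\tilde A_p$ of the matrices $A_p$.
With $\tilde M(z)=\tilde A_0-2z\tilde A_1+z^2\tilde A_2$, the problem
which is actually solved is
\[
 \Qt\qquad \text{find $\zeta\in\C$ such that }\det\tilde M(\zeta)=0 .
\]
Boulton and Strauss \cite{bs1} asked what \Qt\ reveals about
$\Spec(A)$. For an orthonormal basis and
$\|\tilde A_p-A_p\|\le\varepsilon_p$, they proved that
\begin{equation}\label{ebs}
 \dist[\Re\zeta,\Spec(A)]^2\le
 |\Im\zeta|^2+\varepsilon_0+2|\zeta|\varepsilon_1+|\zeta|^2\varepsilon_2 .
\end{equation}
They also showed that an isolated eigenvalue is found to any
prescribed accuracy if $\cL$ is good enough and the $\varepsilon_p$
are small enough.

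These results give convergence only if the norms of the errors tend to
zero. When each entry carries an independent error of size $\sigma$,
the norms are of order $\sigma\sqrt n$, so the bounds deteriorate as
the trial space grows. The Monte Carlo experiments in \cite{bs1}
indicate that random errors do less harm than worst case bounds
predict. This raises the question of how large they can be.

Random matrix theory suggests an answer. Tao \cite{tao} showed that
adding a matrix with independent identically distributed entries does
not displace, in the limit, the outlying eigenvalues of a matrix of
bounded rank. Bordenave and Capitaine \cite{boca} extended this to
matrices $T_n$ of full rank. Their work is the closest predecessor of
ours. They assume that $\sigma\sqrt n$ is constant, that $\|T_n\|$ is
bounded and that the singular value distributions of $T_n-z$ converge.
The limit of $\sigma^2\|(T_n-z)^{-1}\|_\HS^2$, with critical value
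$1$, appears in their description of the limiting spectrum. They also
observe that Hermitian noise does displace outliers, a difference
which is exploited in \cite{ccf}. For perturbations of low rank of
random matrix polynomials, see \cite{pawo}. Problem \Qt\ calls for a
different theory, because it is nonlinear in $z$, its matrices are
usually unbounded as $n\to\infty$, and $\sigma$ bears no fixed
relation to $n$.

\subsection{The noise threshold}
Assume for the moment that the basis is orthonormal. Assume also that
the errors in the entries of the three matrices are independent and
centred, with variance at most $\sigma^2$ and fourth moment
$O(\sigma^4)$. Let $\lambda\in\R\setminus\Spec_\ess(A)$ and
$m=\dim\ker(A-\lambda)$, so that $m=0$ when $\lambda\notin\Spec(A)$.
In terms of the eigenvalues $\mu_1\le\dots\le\mu_n$ of $M(\lambda)$,
define
\[
 \nu=\sigma^2(1+4\lambda^2+\lambda^4)\sum_{k>m}\mu_k^{-2}.
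\]
Let $\delta$ be the error, in the graph norm, with which $\cL$
approximates $\ker(A-\lambda)$. Our main result is the following
dichotomy, for any sequence of trial spaces with $\delta\to0$ and
$\sigma\to0$.

\begin{itemize}
\item If $\limsup\nu<1$, then with probability tending to $1$ a fixed
disc about $\lambda$ contains exactly $2m$ solutions of \Qt. In
probability, they lie within $O(\delta+\sqrt\sigma)$ of $\lambda$ and
their mean lies within $O(\delta^2+\sigma)$ (Theorem~\ref{main}).
\item If $\liminf\nu>1$, the errors are complex Gaussian of variance
$\sigma^2$, and $\sigma^2\log n\to0$, then the number of solutions in
every disc about $\lambda$ tends to infinity in probability
(Theorem~\ref{poll}).
\end{itemize}

The dimension does not appear in the first statement. For bounded
operators it allows errors whose norm stays constant. For elliptic
operators of order $q$ on closed manifolds of dimension less than
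$4q$, it allows $\sigma$ to tend to zero arbitrarily slowly, so the
norm of the errors may grow almost like $\sqrt n$.

In Section~\ref{s2} we prove a non-asymptotic stability theorem, with
constants independent of the dimension, for arbitrary holomorphic
matrix functions and errors with independent rows. The proof follows
Gaussian elimination row by row. The squared Hilbert--Schmidt norm of
the columns which remain is a supermartingale while it stays below $1$
and their operator norm is small. In Section~\ref{s3} we deduce
convergence below the threshold. Section~\ref{s4} deals with Gaussian
errors. Besides pollution above the threshold, we show there that
spurious solutions can be recognised because they come in clouds, that
no method can raise the threshold beyond $2$ for all operators, and
that replacing each $\tilde A_p$ by its Hermitian part can destroy
convergence. The last section contains examples, including the model
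studied in \cite{bs1}.

\section{Pollution-free Stability under Random Errors}
\label{s2}

In this section we show that random errors which are subcritical in
the Hilbert--Schmidt sense are unlikely to make an invertible matrix
function singular.

We first set up the notation. Inner products are linear in the first
argument, and elements of $\C^n$ are columns. We write $\|\cdot\|$ for
the Euclidean and operator norms, and $\|\cdot\|_\HS$ for the
Hilbert--Schmidt norm. The positive constants $C$ and $c$ may change
from line to line and never depend on $n$. Our hypothesis on a random
$n\times n$ matrix $G$ is
\[
 (\mathrm R_\kappa)\quad
 \begin{array}{l}
 \text{the rows $g_1,\dots,g_n$ of $G$ are independent and, for all
 $u\in\C^n$,}\\[2pt]
 \E\,g_ju=0,\qquad \E|g_ju|^2\le\|u\|^2,\qquad
 \E|g_ju|^4\le\kappa\|u\|^4 .
 \end{array}
\]
It holds with $\kappa=\kappa_0+3$ if the entries are independent and
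centred, with variances at most $1$ and fourth moments at most
$\kappa_0$. They need not be identically distributed, and some of them
may vanish.

The first lemma rests on the orthogonality of minors, as used by
Bordenave, Chafa\"{\i} and Garc\'{\i}a-Zelada \cite{bcg}.

\begin{lemma}\label{l2mom}
Let $G$ satisfy $(\mathrm R_\kappa)$ and let $V\in\C^{n\times n}$. Then
\[
 \E|\det(I+GV)|^2\le\int_0^\infty e^{-t}\det(I+tV^*V)\,dt .
\]
If $\|V\|_\HS<1$, the right side is at most $(1-\|V\|_\HS^2)^{-1}$.
\end{lemma}
\begin{proof}
For $J\subset\{1,\dots,n\}$, let $G_J$ consist of the rows of $G$, and
$V_J$ of the columns of $V$, with indices in $J$. Then
$\det(I+GV)=\sum_J\det(G_JV_J)$. Two different terms are orthogonal,
since some row occurs in just one of them, and does so linearly.

The term with index $J$ is obtained by applying
$\bigotimes_{j\in J}g_j$ to the antisymmetrised tensor product of the
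columns of $V_J$. This tensor has squared norm $|J|!\det(V_J^*V_J)$.
As $\bigotimes_{j\in J}\E\,g_j^*g_j\le I$, the same number bounds
$\E|\det(G_JV_J)|^2$. Now write $|J|!=\int_0^\infty t^{|J|}e^{-t}\,dt$
and sum over $J$. The last claim follows from
$\det(I+tV^*V)\le\exp(t\|V\|_\HS^2)$.
\end{proof}

The essential step is a lower bound for the same determinant, valid up
to the critical value $\|V\|_\HS=1$.

\begin{lemma}\label{lball}
Let $G$ satisfy $(\mathrm R_\kappa)$. Let $V\in\C^{n\times n}$ be such
that $\|V\|_\HS^2\le\theta<1$ and $\|V\|\le\eta$, where $\eta>0$.
Then, for all $\varepsilon>0$,
\[
 \Prob\big(|\det(I+GV)|\le\varepsilon\big)\le C(\varepsilon^8+\eta^{2/3}),
\]
where $C$ depends only on $\theta$ and $\kappa$.
\end{lemma}
\begin{proof}
We may assume that $\eta$ is small in terms of $\theta$ and $\kappa$.
Put
\[
 \gamma=(1-\theta)/4,\qquad \Lambda=16\kappa(1+\gamma^{-1}),\qquad
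 \psi=\eta^{4/3}.
\]

\emph{Step 1: elimination.} Write $V=[v,W]$, where $v$ is the first
column, and let $G'$ be $G$ without its first row. If $1+g_1v\ne0$,
the Schur complement formula gives
\[
 \det(I+GV)=(1+g_1v)\det(I+G'V'),\qquad
 V'=W-\frac{v\,g_1W}{1+g_1v}.
\]
We iterate this with a cut-off. Let $V_0=V$. Given the
$n\times(n-k+1)$ matrix $V_{k-1}=[v_k,W_k]$, put $\xi_k=g_kv_k$ and
\[
 (\pi_k,\hat g_k)=
 \begin{cases}
 \big(1+\xi_k,\ g_k/(1+\xi_k)\big)&\text{if }|\xi_k|\le1/2,\\
 (1,\ 0)&\text{otherwise,}
 \end{cases}
\]
and let $V_k=W_k-v_k\hat g_kW_k$. Then $V_k$ depends only on
$g_1,\dots,g_k$. If $|\xi_k|\le1/2$ for all $k$, then
$\det(I+GV)=\pi_1\cdots\pi_n$.

Let $q_k=\|v_k\|^2$ and $Q_k=q_1+\dots+q_k$. Let $L_k$ be the sum of
the fourth powers of the norms of the columns of $V_k$, and put
\[
 R_k=\|V_k\|_\HS^2,\qquad U_k=\|V_k^*V_k\|_\HS^2,\qquad
 \Psi_k=U_k+\Lambda L_k .
\]
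Call $V_k$ \emph{good} if $R_k\le1-3\gamma$ and $\Psi_k\le\psi$. Since
$L_0\le U_0\le\eta^2$, the matrix $V_0$ is good. So is the empty
matrix $V_n$.

\emph{Step 2: the effect of one row.} Condition on
$g_1,\dots,g_{k-1}$ and suppose that $V_{k-1}$ is good. Throughout
this step expectations and probabilities are conditional, and we drop
the index from $v_k,W_k,g_k,\hat g_k,\xi_k$ and $q_k$. We claim that
\begin{gather}
 \E R_k\le R_{k-1}-\gamma q,\qquad
 \operatorname{Var}R_k\le C\psi^{1/2}q,\label{eR}\\
 \E\Psi_k\le(1+C_1q)\Psi_{k-1},\label{ePsi}\\
 \E|\pi_k|^{-8}\le1+C_1q,\qquad
 \Prob(|\xi|>1/2)\le C\psi^{1/2}q,\label{epi}
\end{gather}
with $C_1=C_1(\theta,\kappa)$.

Write $U=U_{k-1}$ and note that $q^2\le U\le\psi$ and $\|W\|^4\le U$.
For any $a\in\C^n$ we have $|\hat ga-ga|\le2|\xi||ga|$ and
$|\hat ga|\le2|ga|$. Therefore
\begin{equation}\label{ehat}
\begin{gathered}
 |\E\,\hat ga|\le C\sqrt q\,\|a\|,\qquad
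 \E|\hat ga|^2\le(1+C\sqrt q)\|a\|^2,\\
 \E|\hat ga|^4\le16\kappa\|a\|^4 .
\end{gathered}
\end{equation}
Consider the row $y=\hat gW$ and the column $b=W^*v$. Apply
\eqref{ehat} to the columns of $W$, using Minkowski's inequality for
the fourth moment, and also to the vector $WW^*v$. For small $\eta$
this gives
\begin{equation}\label{ey}
\begin{gathered}
 \E\|y\|^2\le1-2\gamma,\qquad \E\|y\|^4\le16\kappa,\\
 |\E\,yb|\le CqU^{1/2},\qquad \E|yb|^2\le CqU .
\end{gathered}
\end{equation}

Since $V_k=W-vy$,
\[
 V_k^*V_k=W^*W+\Delta,\qquad \Delta=q\,y^*y-(by+y^*b^*).
\]
Taking traces, $R_k=R_{k-1}-q+q\|y\|^2-2\Re(yb)$. Together with
\eqref{ey} this proves \eqref{eR}, for small $\eta$.

Next we expand $U_k=\|W^*W+\Delta\|_\HS^2$. The first term is
\[
 \|W^*W\|_\HS^2=U-2\|b\|^2-q^2 .
\]
By \eqref{ehat}, the cross term satisfies
\[
 \E\tr(W^*W\Delta)=q\,\E\|\hat gWW^*\|^2-2\Re\E\,\hat g(WW^*)^2v
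 \le CqU .
\]
For the last term we use the identity
$\|by+y^*b^*\|_\HS^2=2\|b\|^2\|y\|^2+2\Re[(yb)^2]$ and \eqref{ey}:
\begin{align*}
 \E\|\Delta\|_\HS^2
 &\le(1+\gamma)\,\E\|by+y^*b^*\|_\HS^2+(1+\gamma^{-1})\,q^2\,\E\|y\|^4\\
 &\le2\|b\|^2+CqU+\Lambda q^2 .
\end{align*}
The terms in $\|b\|^2$ cancel, and we obtain
\begin{equation}\label{eU}
 \E U_k\le(1+Cq)U+\Lambda q^2 .
\end{equation}
A column $a$ of $W$ is replaced by $a'=a-(\hat ga)v$, and
\[
 \|a'\|^2-\|a\|^2=q|\hat ga|^2-2\Re[(\hat ga)\,a^*v].
\]
By \eqref{ehat}, this difference has mean at most $Cq\|a\|^2$ and mean
square at most $Cq\|a\|^4$. Hence $\E\|a'\|^4\le(1+Cq)\|a\|^4$. As the
column $v$ is removed, $\E L_k\le(1+Cq)L_{k-1}-q^2$. Adding $\Lambda$
times this inequality to \eqref{eU} proves \eqref{ePsi}.

Finally, $|1+x|^{-8}\le1-8\Re x+C|x|^2$ for $|x|\le1/2$. Since $\xi$
is centred, $|\E(\pi_k-1)|=|\E\,\xi1_{\{|\xi|>1/2\}}|\le2q$. Moreover
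$\Prob(|\xi|>1/2)\le16\kappa q^2$. This proves \eqref{epi}.

\emph{Step 3: stopping.} Let $\tau$ be the first $k$ for which $V_k$
is not good, and let $\tau=n$ if there is none. Consider the
martingale
\[
 Z_k=\sum_{1\le i\le k\wedge\tau}
 \big(R_i-\E[R_i\mid g_1,\dots,g_{i-1}]\big).
\]
By \eqref{eR},
\[
 R_\tau+\gamma Q_\tau\le\theta+Z_n .
\]
Thus $\E Q_\tau\le1/\gamma$. By \eqref{eR} again,
$\E Z_n^2\le C\psi^{1/2}$. The event $\mathcal A=\{Z_n\le\gamma\}$
therefore has probability at least $1-C\eta^{2/3}$. On this event
$R_\tau\le1-3\gamma$ and $Q_\tau\le1/\gamma$.

The variable $Q_k$ depends only on $g_1,\dots,g_{k-1}$. By
\eqref{ePsi} and \eqref{epi}, the processes $e^{-C_1Q_k}\Psi_k$ and
$e^{-C_1Q_k}|\pi_1\cdots\pi_k|^{-8}$, stopped at $\tau$, are
non-negative supermartingales. Markov's inequality yields
\begin{gather*}
 \Prob(\mathcal A,\ \Psi_\tau>\psi)\le e^{C_1/\gamma}\Psi_0/\psi
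 \le C\eta^{2/3},\\
 \Prob(\mathcal A,\ |\pi_1\cdots\pi_\tau|\le\varepsilon)
 \le e^{C_1/\gamma}\varepsilon^8 .
\end{gather*}
By \eqref{epi}, the probability that $|\xi_k|>1/2$ for some $k\le\tau$
is at most $C\psi^{1/2}\E Q_\tau\le C\eta^{2/3}$. On $\mathcal A$ and
outside these three exceptional events, $V_\tau$ is good. Hence
$\tau=n$ and $|\det(I+GV)|=|\pi_1\cdots\pi_n|>\varepsilon$.
\end{proof}

We can now state the main result of the section.

\begin{theorem}\label{gen}
Let $K$ be a compact subset of an open set $\Omega\subset\C$. Let
$N:\Omega\to\C^{n\times n}$ be holomorphic with invertible values. Let
$E:\Omega\to\C^{n\times n}$ be a random holomorphic function of the
form $E(z)=s(z)G(z)$, where $s(z)\ge0$ is deterministic and $G(z)$
satisfies $(\mathrm R_\kappa)$ for each $z$. Suppose that
\[
 s(z)^2\|N(z)^{-1}\|_\HS^2\le\theta<1
 \quad\text{and}\quad s(z)\|N(z)^{-1}\|\le\eta\qquad(z\in\Omega).
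\]
Let $u,v\in\C^n$ and $0<\varepsilon<1$. Then, outside an event of
probability at most $C(\varepsilon^2+\eta^{1/6})$, the following hold
for all $z\in K$:
\begin{itemize}
\item[(a)] $N(z)+tE(z)$ is invertible for $0\le t\le1$;
\item[(b)] $\big|v^*\big[(N(z)+E(z))^{-1}-N(z)^{-1}\big]u\big|
\le\varepsilon^{-2}\Gamma$, where
\[
 \Gamma=\sup_{z'\in\Omega}s(z')\,\|N(z')^{-1}u\|\,\|v^*N(z')^{-1}\| .
\]
\end{itemize}
The constant $C$ depends only on $K,\Omega,\theta$ and $\kappa$.
\end{theorem}
\begin{proof}
It is enough to consider $\varepsilon\ge\eta^{1/12}$. Put $X=N^{-1}$
and
\[
 D(t,z)=\det(I+tE(z)X(z)).
\]
Fix $\rho>1$ with $\rho^2\theta<1$. The function $D$ is holomorphic on
$\{|t|<\rho\}\times\Omega$, and $\E|D|^2\le C$ there by
Lemma~\ref{l2mom}. By Cauchy's estimates, its Lipschitz constant
$\ell$ on $[0,1]\times K$ is controlled by its $L^2$ norm over a
compact neighbourhood. Hence $\E\ell^2\le C$.

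Choose an $\varepsilon^2$-net of $[0,1]\times K$ with at most
$C\varepsilon^{-6}$ points. If $\ell\le1/\varepsilon$ and
$|D|\le\varepsilon$ somewhere on $[0,1]\times K$, then
$|D|\le2\varepsilon$ at a point of the net. By Lemma~\ref{lball},
\begin{equation}\label{eD}
 \Prob\Big(\min_{[0,1]\times K}|D|\le\varepsilon\Big)
 \le C\varepsilon^2+C\varepsilon^{-6}(\varepsilon^8+\eta^{2/3})
 \le C\varepsilon^2 .
\end{equation}
This gives (a).

For (b), let $Y=Xuv^*X$. This matrix has rank at most one, so
\[
 \det(I+E(X+tY))=D(1,z)+tF(z),\qquad
 F=v^*X\operatorname{adj}(I+EX)EXu .
\]
If $s\|Y\|_\HS=0$ at a point, then $F$ vanishes there. Otherwise
choose $t>0$ with $ts\|Y\|_\HS=(1-\sqrt\theta)/2$. Lemma~\ref{l2mom}
bounds the second moments of both determinants, and so
\[
 \E|F(z)|^2\le Cs^2\|Y\|_\HS^2\le C\Gamma^2 .
\]
As $F$ is holomorphic, $\E\max_K|F|^2\le C\Gamma^2$. Thus
$\max_K|F|\le\Gamma/\varepsilon$ outside an event of probability at
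most $C\varepsilon^2$. Wherever $D(1,z)\ne0$ we have
$F=D(1,z)\,v^*[X-(N+E)^{-1}]u$, so (b) follows from \eqref{eD}.
\end{proof}

If $K$ is a contour, and $N$ and $E$ are holomorphic inside it, then
(a) implies that $\det N$ and $\det(N+E)$ have equally many zeros
inside $K$. The theorem therefore applies to other linear and
nonlinear eigenvalue problems as well.

\section{Convergence below the Threshold}
\label{s3}

From now on the errors have the form
\begin{equation}\label{model}
 \tilde A_p=A_p+\sigma c_pG_p,\qquad p=0,1,2,
\end{equation}
where $G_0,G_1,G_2$ are independent and satisfy $(\mathrm R_\kappa)$.
Here $\sigma>0$, and the weights $c_0,c_1>0$ and $c_2\ge0$ are fixed.
Put
\[
 w(z)=\big(c_0^2+4c_1^2|z|^2+c_2^2|z|^4\big)^{1/2},\qquad s(z)=\sigma w(z).
\]
Then $E(z):=\tilde M(z)-M(z)=s(z)G(z)$, where $G(z)$ satisfies
$(\mathrm R_{9\kappa})$ by independence and Minkowski's inequality.

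The basis need not be orthonormal. For $u\in\C^n$ write
$\iota u=\sum u_ke_k$. As in \cite{bs1}, let $\beta>0$ be such that
$\|\iota u\|\ge\beta\|u\|$ for all $u$.

Fix $\lambda\in\R\setminus\Spec_\ess(A)$. Let $m=\dim\ker(A-\lambda)$
and $d=\dist[\lambda,\Spec(A)\setminus\{\lambda\}]$. Let
$\mu_1\le\dots\le\mu_n$ be the eigenvalues of $M(\lambda)$. Three
quantities govern \Qt\ near $\lambda$:
\begin{gather*}
 \nu=s(\lambda)^2\sum_{k>m}\mu_k^{-2},\qquad\quad \eta=\sigma/\beta^2,\\
 \delta=\max_{\substack{\phi\in\ker(A-\lambda)\\ \|\phi\|\le1}}\
 \min_{f\in\cL}\big(\|\phi-f\|+\|A(\phi-f)\|\big).
\end{gather*}
Constants may now depend on $\lambda,m,d,\kappa$ and the weights. They
do not depend on $\cL$, its basis or $\sigma$.

\begin{theorem}\label{main}
Let $A$ be self-adjoint, let $\lambda\in\R\setminus\Spec_\ess(A)$ and
let the errors be as in \eqref{model}. Given $0<\theta<1$ there is
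$r>0$, and given also $\alpha>0$ there are $C,\varepsilon_*>0$, with
the following property. If
\[
 \nu\le\theta\qquad\text{and}\qquad\delta+\eta\le\varepsilon_*,
\]
then with probability at least $1-\alpha$:
\begin{itemize}
\item[(a)] \Qt\ has exactly $2m$ solutions $\zeta_1,\dots,\zeta_{2m}$
in the disc $|z-\lambda|\le r$;
\item[(b)] if $m\ge1$, these solutions satisfy
\[
 \max_j|\zeta_j-\lambda|\le C(\delta+\sqrt\eta),\qquad
 \Big|\frac1{2m}\sum_{j=1}^{2m}\zeta_j-\lambda\Big|\le C(\delta^2+\eta).
\]
\end{itemize}
\end{theorem}

\begin{remark}
Errors of the orders $\sqrt\sigma$ and $\sigma$ already occur when
$n=1$ and $e_1$ is an exact normalised eigenvector. For an orthonormal
basis, and below the threshold, the errors in all the other entries
thus cost only a constant factor.
\end{remark}

We prove the theorem at the end of the section. Following the idea of
\cite[Lemma~4]{bs2}, we first remove the eigenvalue by a perturbation
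of finite rank. Let $\phi_1,\dots,\phi_m$ be an orthonormal basis of
$\ker(A-\lambda)$ and let $P$ be the orthogonal projection onto this
space. Let $B$ be the $n\times m$ matrix with entries
$B_{ji}=\langle\phi_i,e_j\rangle$, and put
\[
 N(z)=M(z)+d^2BB^* .
\]
When $m=0$ this means that $N=M$.

\begin{lemma}\label{ldef}
Let $z=\lambda+h$ with $|h|\le d/12$. Then $N(z)$ is invertible and:
\begin{itemize}
\item[(i)] $\|N(z)^{-1}\|\le C\beta^{-2}$ and
$\|N(z)^{-1}B\|+\|B^*N(z)^{-1}\|\le C\beta^{-1}$;
\item[(ii)] $\|B^*N(z)^{-1}B-(h^2+d^2)^{-1}I\|\le C\delta^2$;
\item[(iii)] $\log\|N(z)^{-1}\|_\HS$ is Lipschitz on this disc, with
constant $48/d$;
\item[(iv)] $\mu_k\ge d^2\beta^2$ for $k>m$ and, for $j=1,2$,
\[
 0\le\tr N(\lambda)^{-j}-\sum_{k>m}\mu_k^{-j}\le m(d\beta)^{-2j}.
\]
\end{itemize}
\end{lemma}
\begin{proof}
We have $v^*N(z)u=\mathfrak n_z(\iota u,\iota v)$, where
\[
 \mathfrak n_z(f,g)=\langle(A-z)f,(A-\bar z)g\rangle+d^2\langle Pf,g\rangle .
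\]
Put $\|f\|_\lambda^2=\mathfrak n_\lambda(f,f)$. By the spectral
theorem $\|f\|_\lambda\ge d\|f\|$, so $N(\lambda)\ge d^2\beta^2$. For
$|h|\le d/6$,
\begin{equation}\label{eform}
\begin{aligned}
 |\mathfrak n_z(f,g)-\mathfrak n_\lambda(f,g)|
 &=|h^2\langle f,g\rangle-2h\langle(A-\lambda)f,g\rangle|\\
 &\le\frac{3|h|}{d}\|f\|_\lambda\|g\|_\lambda
 \le\tfrac12\|f\|_\lambda\|g\|_\lambda .
\end{aligned}
\end{equation}
Let $H=N(\lambda)^{-1}$. A Neumann series gives
\[
 N(z)^{-1}=H+H^{1/2}Y(z)H^{1/2},\qquad \|Y(z)\|\le6|h|/d .
\]
This proves invertibility and the first bound in (i). By H\"older's
inequality for Schatten norms,
$\|H^{1/2}YH^{1/2}\|_\HS\le\|Y\|\|H\|_\HS$. Hence $\|N(z)^{-1}\|_\HS$
is at most $2\|H\|_\HS$ for $|h|\le d/6$, and at least $\|H\|_\HS/2$
for $|h|\le d/12$. Cauchy's estimate now yields (iii).

Let $x\in\C^m$ be a unit vector, let $\phi=\sum x_i\phi_i$ and let
$f=\iota N(z)^{-1}Bx$. Then
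$\mathfrak n_z(f,g)=\langle\phi,g\rangle$ for all $g\in\cL$. Taking
$g=f$ and using \eqref{eform}, we get $\|f\|\le2/d^2$. Since
$N(z)^*=N(\bar z)$, this completes (i).

The vector $f_0=(h^2+d^2)^{-1}\phi$ satisfies the same equation as
$f$, for all $g\in\Dom(A)$. By \eqref{eform} and C\'ea's lemma,
$\|f-f_0\|_\lambda\le C\delta$. For a unit vector
$\phi'\in\ker(A-\lambda)$ and any $g\in\cL$,
\[
 (h^2+d^2)\langle f-f_0,\phi'\rangle=\mathfrak n_z(f-f_0,\phi')
 =\mathfrak n_z(f-f_0,\phi'-g).
\]
For a suitable $g$ the right side is at most $C\delta^2$ in modulus.
This is (ii).

Finally, $N(\lambda)-M(\lambda)$ is non-negative and has rank at most
$m$. The eigenvalues $\mu_1'\le\dots\le\mu_n'$ of $N(\lambda)$
therefore satisfy $\mu_{k-m}'\le\mu_k\le\mu_k'$ for $k>m$. Since
$\mu_1'\ge d^2\beta^2$, (iv) follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}]
Fix $\theta<\theta_1<\theta_2<1$. By Lemma~\ref{ldef}(iv),
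$s(\lambda)^2\|N(\lambda)^{-1}\|_\HS^2\le\nu+C\eta^2\le\theta_1$ if
$\varepsilon_*$ is small. By (i), (iii) and the continuity of $w$,
there is $0<r\le d/24$, independent of $\alpha$, such that
\[
 s(z)^2\|N(z)^{-1}\|_\HS^2\le\theta_2,\qquad
 s(z)\|N(z)^{-1}\|\le C\eta\qquad(|z-\lambda|<2r).
\]
Apply Theorem~\ref{gen} with $\Omega$ equal to this disc and
$K=\{|z-\lambda|\le r\}$, letting $u$ and $v$ run through the columns
of $B$. Choose first $\varepsilon$, and then $\varepsilon_*$, small in
terms of $\alpha$. With probability at least $1-\alpha$, the matrix
$\tilde N=N+E$ is invertible on $K$ and, by (i),
\begin{equation}\label{eiso}
 \max_K\|B^*(\tilde N^{-1}-N^{-1})B\|\le C\eta .
\end{equation}
If $m=0$, then $\tilde N=\tilde M$ and the proof is complete.

Let $m\ge1$ and $z=\lambda+h\in K$. On the same event,
\[
 \det\tilde M(z)=\det\tilde N(z)\,\det\big(I-d^2B^*\tilde N(z)^{-1}B\big).
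\]
The solutions of \Qt\ in $K$ are thus the zeros of the determinant of
the $m\times m$ matrix
\[
 (h^2+d^2)\big(I-d^2B^*\tilde N(z)^{-1}B\big)=:h^2I+S(h).
\]
The function $S$ is holomorphic near $|h|\le r$. By (ii) and
\eqref{eiso},
\[
 \omega:=\max_{|h|\le r}\|S(h)\|\le C(\delta^2+\eta).
\]
Decreasing $\varepsilon_*$, we may assume that $\omega\le r^2/2$.

For $0\le t\le1$, the matrix $h^2I+tS(h)$ is invertible when
$\omega<|h|^2\le r^2$. By the argument principle there are exactly
$2m$ solutions in $K$, and they satisfy
$|\zeta_j-\lambda|\le\sqrt\omega$. An integration by parts in the
contour integral for the sum of the zeros gives
\[
 \sum_{j=1}^{2m}(\zeta_j-\lambda)
 =-\frac1{2\pi i}\oint_{|h|=r}\tr\log\big(I+h^{-2}S(h)\big)\,dh .
\]
The right side has modulus at most $2m\omega/r$.
\end{proof}

\section{Sharpness of the Threshold}
\label{s4}

Call a random matrix \emph{Gaussian} if its entries are independent,
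with density $\pi^{-1}e^{-|x|^2}$ on $\C$. In this section the errors
are Gaussian, meaning that $G_0,G_1,G_2$ in \eqref{model} are
Gaussian. The same is then true of each $G(z)$. When we consider a
sequence of trial spaces $\cL_n$ of dimension $n\to\infty$, we attach
the index $n$ to $\sigma,\nu,\eta$ and $\delta$.

\begin{theorem}\label{poll}
Let $\lambda\in\R\setminus\Spec_\ess(A)$ and let the errors be
Gaussian. Given $\theta>1$ and $r>0$, there are $c,C>0$ with the
following property. If $\nu\ge\theta$, then with probability at least
$1-C\eta^2\log(n+1)$, problem \Qt\ has at least $c\eta^{-2}$ solutions
in the disc $|z-\lambda|<r$.
\end{theorem}

The abundance of spurious solutions makes it possible to discard them
without knowing $\nu$ or $\sigma$. Fix $\rho>0$ and $k\in\mathbb N$.
Call a solution of \Qt\ \emph{isolated} if at most $k$ solutions lie
within distance $\rho$ of it. The solutions found in
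Theorem~\ref{main} are isolated when $\rho\le r/2$, $k\ge2m$ and
$\delta+\eta$ is small. The next result makes no assumption on
$\nu_n$.

\begin{theorem}\label{filter}
Let the errors be Gaussian, with $\eta_n^2\log n\to0$. For every
$\lambda\in\R\setminus\Spec(A)$ there is $r>0$ such that, with
probability tending to $1$, the disc $|z-\lambda|<r$ contains no
isolated solution of \Qt.
\end{theorem}

Both theorems will follow from two lemmas. The first is a finite
dimensional inequality modelled on the Hamilton--Jacobi method for
regularised determinants of Driver, Hall and Kemp \cite{dhk}. For
another use of second moments in the study of logarithmic
determinants, see \cite{haso}.

\begin{lemma}\label{llog}
Let $G$ be Gaussian, let $T\in\C^{n\times n}$ be invertible and let
$s>0$. Put $f(t)=\log\det(T^*T+ts^2)-t$ and $\Phi=\max_{t\ge0}f(t)$.
Then
\[
 \E\,\big|\log|\det(T+sG)|^2-\Phi\big|\le2\log(2n+3).
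\]
\end{lemma}
\begin{proof}
Let $Y=\log|\det(T+sG)|^2-\Phi$. For $t\ge2n$ we have $f'(t)\le-1/2$.
Lemma~\ref{l2mom} with $V=sT^{-1}$ therefore gives
\[
 \E\,e^Y\le\int_0^\infty e^{f(t)-\Phi}\,dt\le2n+2 .
\]
By Jensen's inequality $\E Y_+\le\log(2n+3)$. As $|Y|=2Y_+-Y$, it
remains to show that $\E Y\ge0$.

For $x>0$, let $F(X,x)=\log\det(X^*X+x^2)$. The complex Hessian of $F$
with respect to $X$, in the direction of a matrix $Z$, equals
\[
 x^2\tr\big[(X^*X+x^2)^{-1}Z^*(XX^*+x^2)^{-1}Z\big].
\]
Put $a=x\tr(X^*X+x^2)^{-1}$. Summing over the matrix units, we obtain
\[
 \sum_{j,l}\frac{\partial^2F}{\partial X_{jl}\,\partial\bar X_{jl}}=a^2,
 \qquad\text{while}\qquad \frac{\partial F}{\partial x}=2a .
\]
Fix $t\ge0$ and $\varepsilon>0$. For $0\le\tau\le s^2$ let
$x(\tau)=\varepsilon+\sqrt t\,(s^2-\tau)/s$. By the heat equation,
\[
 \frac{d}{d\tau}\,\E F\big(T+\sqrt\tau\,G,\,x(\tau)\big)
 =\E(a^2+2ax')\ge-(x')^2=-t/s^2 .
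\]
Integrating, $\E F(T+sG,\varepsilon)\ge f(t)$. Let
$\varepsilon\downarrow0$, using monotone convergence, and maximise
over $t$.
\end{proof}

\begin{lemma}\label{lcloud}
Let the errors be Gaussian. Let $\mathcal D$ be an open disc contained
in $|z-\lambda|\le d$. Suppose that $M(z)$ is invertible on
$\mathcal D$, with
\[
 s(z)^2\|M(z)^{-1}\|_\HS^2\ge b>1,\qquad s(z)\|M(z)^{-1}\|\le C_0\eta .
\]
Then, with probability at least $1-C\eta^2\log(n+1)$, the disc
$\mathcal D$ contains at least $c\eta^{-2}$ solutions of \Qt. Here $c$
and $C$ may also depend on $b$, $C_0$ and the radius of $\mathcal D$,
but not on its centre.
\end{lemma}
\begin{proof}
Let $f(z,t)$ and $\Phi(z)$ be the functions of Lemma~\ref{llog} for
$T=M(z)$ and $s=s(z)$. If $x_1,\dots,x_n$ are the squared singular
values of $s(z)M(z)^{-1}$, then
\[
 \partial_tf(z,t)=\sum_j\frac{x_j}{1+tx_j}-1
 \ge\frac{b}{1+tC_0^2\eta^2}-1 .
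\]
Since $\partial_t^2f<0$, the maximum is attained at a unique point
$t(z)$, which depends smoothly on $z$ and satisfies
$t(z)\ge(b-1)(C_0\eta)^{-2}$. Thus $\Phi$ is smooth on $\mathcal D$.

We now bound its Laplacian from below. Fix $z_0\in\mathcal D$ and put
$t_0=t(z_0)$. The function $\Phi-f(\cdot,t_0)$ has a minimum at $z_0$,
so $\Delta\Phi(z_0)\ge\Delta_zf(z_0,t_0)$. By Taylor's formula there
is a polynomial $p$ such that
\[
 \log s(z)^2=2\Re p(z)+\omega|z-z_0|^2+O(|z-z_0|^3).
\]
A direct calculation gives
\[
 \omega=\tfrac14(\Delta\log w^2)(z_0)\ge4c_0^2c_1^2\,w(z_0)^{-4}\ge c .
\]
The equation $\partial_tf(z_0,t_0)=0$ says that
$s^2\tr(M^*M+t_0s^2)^{-1}=1$ at $z_0$. Hence
\begin{align*}
 f(z,t_0)={}&\log\det\big(M(z)^*M(z)+t_0|e^{p(z)}|^2\big)-t_0\\
 &+t_0\,\omega|z-z_0|^2+O(|z-z_0|^3).
\end{align*}
By the Cauchy--Binet formula, the first term is the logarithm of a sum
of squared moduli of holomorphic functions, so it is subharmonic. We
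conclude that $\Delta\Phi(z_0)\ge4t_0\omega\ge c\eta^{-2}$.

Take $\varphi\in C_c^\infty(\mathcal D)$ with $0\le\varphi\le1$, equal
to $1$ on the concentric disc of half the radius. The number of
solutions in $\mathcal D$ is at least
\[
 \sum_\zeta\varphi(\zeta)
 =\frac1{4\pi}\int\log|\det\tilde M|^2\,\Delta\varphi .
\]
By Lemma~\ref{llog}, the expected distance between this sum and
\[
 \frac1{4\pi}\int\Phi\,\Delta\varphi=\frac1{4\pi}\int\varphi\,\Delta\Phi
 \ge c\eta^{-2}
\]
is at most $C\log(n+1)$. Markov's inequality completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{poll}]
We may assume that $r\le d/12$ is small and, by enlarging $C$, that
$\eta$ is small. By Lemma~\ref{ldef}(iii) and (iv),
$s(z)^2\|N(z)^{-1}\|_\HS^2\ge(1+\theta)/2$ for $|z-\lambda|<r$.

Let $\mathcal D$ be the disc with centre $\lambda+r/2$ and radius
$r/8$. For $z\in\mathcal D$ and $x\in\Spec(A)$ we have
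$\Re[(x-z)^2]\ge r^2/8$. By the spectral theorem,
$\|M(z)^{-1}\|\le8(r\beta)^{-2}$. The difference $M(z)^{-1}-N(z)^{-1}$
has rank at most $m$, so its Hilbert--Schmidt norm is at most
$C\beta^{-2}$. Therefore
\[
 s(z)\|M(z)^{-1}\|_\HS\ge\sqrt{(1+\theta)/2}-C\eta
 \qquad(z\in\mathcal D),
\]
and Lemma~\ref{lcloud} applies.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{filter}]
Here $m=0$ and $N=M$. Put $\nu_n(z)=s(z)^2\|M(z)^{-1}\|_\HS^2$ and
$\rho'=\min(\rho/4,d/24)$. The function $\log\|M^{-1}\|_\HS$ is
subharmonic and $\log w$ is strictly subharmonic. So there is $b>1$,
independent of $n$, such that
\[
 \max_{|z-\lambda|=\rho'}\nu_n(z)\ge b^3\,\nu_n(\lambda).
\]
Along the indices for which $\nu_n(\lambda)\le1/b$, Theorem~\ref{main}
gives a fixed disc about $\lambda$ which contains no solutions, with
probability tending to $1$.

For the other indices, $\nu_n(z_n)\ge b^2$ at some $z_n$ with
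$|z_n-\lambda|=\rho'$. By Lemma~\ref{ldef}(iii), $\nu_n(z)\ge b$ on a
disc about $z_n$ of fixed radius at most $\rho'$. By
Lemmas~\ref{ldef}(i) and \ref{lcloud}, with probability tending to $1$
the disc $|z-\lambda|<\rho/2$ contains more than $k$ solutions. None
of them is then isolated.
\end{proof}

We next show that no other treatment of the same data can tolerate
errors more than $\sqrt2$ times larger, if it is to work for all
operators and bases. The argument is the second moment method for
spiked matrices, as in \cite{mrz}.

\begin{theorem}\label{minimax}
Let $\theta>2$ and $\lambda=0$. There are self-adjoint operators $A$
and $A'$, with $0\notin\Spec(A)$ and with $0$ a simple isolated
eigenvalue of $A'$, together with trial spaces and a sequence
$\sigma_n\to0$, which have the following properties. For both
operators, and any orthonormal bases, $\delta_n=0$ and
$\nu_n\to\theta$. Suppose that the errors are Gaussian, and that a
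test based on $(\tilde A_0,\tilde A_1,\tilde A_2)$ reports spectrum at
$0$ with probability tending to zero for $A$. Then, for a suitable
choice of orthonormal bases, this probability also tends to zero for
$A'$.
\end{theorem}
\begin{proof}
Let $A(f,g)=(g,f)$ on $\ell^2\oplus\ell^2$, with
$\cL_n=\C^n\oplus0$. Let $A'=A\oplus0$ on
$\ell^2\oplus\ell^2\oplus\C$, with $\cL_n'=\C^{n-1}\oplus0\oplus\C$.
Choose $\sigma_n$ so that $c_0^2\sigma_n^2=\theta/n$. The assertions
about $\delta_n$ and $\nu_n$ are then immediate.

The exact matrices for $A$ are $(I,0,I)$. In a uniformly distributed
orthonormal basis, those for $A'$ are $(I-vv^*,0,I)$, where $v$ is
uniform on the unit sphere of $\C^n$. Let $\Prob$ and $\Prob'$ be the
resulting laws of the perturbed matrices, and let $v'$ be an
independent copy of $v$. We have
$\E|v^*v'|^{2j}=\binom{n+j-1}{j}^{-1}\le j!\,n^{-j}$. A Gaussian
integration gives
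\[
 \int\Big(\frac{d\Prob'}{d\Prob}\Big)^2d\Prob
 =\E\exp\Big(\frac{2n}{\theta}|v^*v'|^2\Big)
 \le\sum_{j\ge0}\Big(\frac2\theta\Big)^j=\frac{\theta}{\theta-2}.
\]
By the Schwarz inequality, events whose $\Prob$-probability tends to
zero also have $\Prob'$-probability tending to zero. The latter is an
average over bases, so some basis gives a value no larger than the
average.
\end{proof}

Since the exact matrices are Hermitian, it is tempting to replace
$\tilde A_p$ by $(\tilde A_p+\tilde A_p^*)/2$. This does not increase
the norm of the errors, but it destroys the independence of the rows.
The last result of this section shows that it can destroy convergence
as well.

\begin{theorem}\label{sym}
Let $\lambda$ be an isolated eigenvalue of finite multiplicity. Let
the bases be orthonormal and the errors Gaussian. Suppose that
$\delta_n\to0$, $\sigma_n\to0$ and
\[
 s(\lambda)^2\sum_{k>m}\mu_k^{-1}\to\chi>0 .
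\]
If $\chi$ is small enough, then $\limsup\nu_n\le1/2$, so
Theorem~\ref{main} applies to \Qt. However, with probability tending
to $1$, the symmetrised problem has a real solution in the interval
\[
 \big[\lambda+\chi^{1/2}/10,\ \lambda+C\chi^{1/4}\big],
\]
which is disjoint from $\Spec(A)$. The constant $C$ does not depend on
$\chi$.
\end{theorem}
\begin{proof}
Let $H=N(\lambda)^{-1}$, so that $\|H\|\le d^{-2}$. By
Lemma~\ref{ldef}(iv), $\limsup\nu_n\le\chi/d^2$ and
$s(\lambda)^2\tr H\to\chi$. We only use real points $x$ so close to
$\lambda$ that $|x-\lambda|\le d/12$ and
$1/2\le w(x)^2/w(\lambda)^2\le2$. For small $\chi$ these include the
interval in the statement.

At such a point the symmetrised matrix is $M(x)+W$, where
$W=s(x)(G(x)+G(x)^*)/2$. Chevet's inequality \cite[Section~8.7]{ve}
gives
\[
 \E\|H^{1/2}G(x)H^{1/2}\|\le C(\|H\|\tr H)^{1/2}.
\]
This norm is a Lipschitz function of $G(x)$ with constant $\|H\|$. By
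Gaussian concentration, for each fixed $x$ and with probability
tending to $1$,
\begin{equation}\label{echev}
 \|H^{1/2}WH^{1/2}\|\le C_2\chi^{1/2}\le1 .
\end{equation}
By the spectral theorem, $M(x)\ge(x-\lambda)^2d^{-2}N(\lambda)$. Hence
$M(x)+W$ is positive definite at $x=\lambda+C\chi^{1/4}$, provided
that $C^2>C_2d^2$.

Now let $x=\lambda+\chi^{1/2}/10$. As $\delta_n\to0$, there are
deterministic unit vectors $v$ with $v^*M(x)v\to\chi/100$. Moreover
$v^*Wv\to0$ in probability. The vector $y=H^{1/2}Wv$ is centred and
Gaussian, with $\E\,yy^*=s(x)^2H/2$. The variance of $\|y\|^2$ is
$O(\sigma_n^4\tr H^2)=o(1)$, so $\|y\|^2\ge\chi/5$ with probability
tending to $1$.

Put $u=v-H^{1/2}y/4$. By \eqref{eform},
$M(x)\le N(x)\le\frac32N(\lambda)$. Together with \eqref{echev}, this
gives
\begin{align*}
 u^*M(x)u&\le2v^*M(x)v+\tfrac3{16}\|y\|^2,\\
 u^*Wu&\le v^*Wv-\tfrac12\|y\|^2+\tfrac1{16}\|y\|^2 .
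\end{align*}
The sum is at most $\chi/50-\chi/20+o(1)$, which is negative. The
least eigenvalue of the symmetrised matrix thus changes sign between
the two end points of the interval.
\end{proof}

\section{Case Studies}
\label{s5}

In these examples the bases are orthonormal and $c_0=c_1=c_2=1$.

\subsection{A rank one perturbation of a multiplication operator}
We begin with the model of \cite[Section~4]{bs1}. On $L^2(-\pi,\pi)$
let $Af=af+\langle f,e\rangle e$, where $a$ is the characteristic
function of $[0,\pi)$ and $e=(2\pi)^{-1/2}$. The essential spectrum is
$\{0,1\}$, and there are two simple eigenvalues
$\lambda^\pm=1\pm1/\sqrt2$. For odd $n$, let $\cL_n$ be spanned by the
exponentials $e^{ijx}$ with $|j|<n/2$. The eigenfunctions are step
functions, so $\delta_n=O(n^{-1/2})$.

The matrix $M(\lambda)$ differs from the Toeplitz matrix with symbol
$(a-\lambda)^2$ by a matrix of rank at most two. Take
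$\sigma_n=\varepsilon/\sqrt n$ with $\varepsilon$ fixed. By
Szeg\H{o}'s first limit theorem and Lemma~\ref{ldef}(iv),
\[
 \nu_n\to\frac{\varepsilon^2}{2}(1+4\lambda^2+\lambda^4)
 \Big(\frac1{\lambda^4}+\frac1{(1-\lambda)^4}\Big),\qquad
 \lambda\in\R\setminus\{0,1\}.
\]
The critical values are $\varepsilon\approx0.1029$ at $\lambda^-$ and
$\varepsilon\approx0.1515$ at $\lambda^+$. Below the critical value,
two solutions converge to the eigenvalue at the rate $O(n^{-1/4})$ and
their midpoint converges at the rate $O(n^{-1/2})$, in probability.
Above it, Gaussian errors produce of the order of $n$ solutions in
every neighbourhood of the eigenvalue.

For instance, let $\varepsilon=0.1$ and let the errors be Gaussian.
Their norms tend to $0.2$. Near $\lambda^-$ the enclosure \eqref{ebs}
then has radius about $0.58$, nearly twice the distance to the
essential spectrum, and yet the method converges. For small
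$\varepsilon$, Theorem~\ref{sym} shows that it pollutes if the
matrices are symmetrised.

In the unstructured experiments of \cite{bs1} the entries of the
errors are of order $1/n$. If they are independent and centred,
Theorem~\ref{main} gives the rate $O(n^{-1/2})$ for the solutions and
$O(n^{-1})$ for their midpoint. These are the rates observed there for
exact coefficients.

\subsection{Operators with compact resolvent}
Let $A$ have compact resolvent and eigenvalues $\lambda_j$, repeated
according to multiplicity. For every trial space, the min-max
principle gives
\[
 \nu\le\sigma^2w(\lambda)^2\sum_{\lambda_j\ne\lambda}(\lambda_j-\lambda)^{-4}.
\]
By Weyl's law, the series converges for a self-adjoint elliptic
operator of order $q$ on a closed manifold of dimension less than
$4q$. Theorem~\ref{main} then holds whenever $\delta$ and $\sigma$ are
small, however large $n$ is.

For a Dirac operator in dimension three we have
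$|\lambda_j|\asymp j^{1/3}$. If $\cL_n$ is spanned by the first $n$
eigenvectors, then $\sum_{k>m}\mu_k^{-1}\asymp n^{1/3}$. Gaussian
errors tend to zero in norm only if $\sigma_n=o(n^{-1/2})$. After
symmetrisation they cause pollution for suitable
$\sigma_n\asymp n^{-1/6}$. Without symmetrisation the method converges
for every sequence $\sigma_n\to0$.

\subsection{Schr\"odinger and Dirac operators with spectral gaps}
Let $A$ be a bounded symmetric perturbation of $-\Delta$ on $\R^D$
with $D\le7$, or of the free Dirac operator on $\R^D$ with $D\le3$.
Let $q$ be the order of $A$, and let
$\lambda\in\R\setminus\Spec_\ess(A)$. Suppose that the trial functions
are supported in a set $\Sigma$ of finite measure $|\Sigma|$.

The norm $\|\cdot\|_\lambda$ is equivalent to that of the Sobolev
space $H^q$. Let $f_1,\dots,f_n$ be an orthonormal basis of $\cL$
which diagonalises $N(\lambda)$. By the inequalities of Jensen and
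Bessel,
\[
 \tr N(\lambda)^{-2}=\sum_j\|f_j\|_\lambda^{-4}
 \le C\int_{\R^D}\frac{\sum_j|\hat f_j(\xi)|^2}{(1+|\xi|^2)^{2q}}\,d\xi
 \le C|\Sigma|,
\]
where $C$ depends only on $A$ and $\lambda$. Hence
$\nu\le C\sigma^2|\Sigma|$. The size of the errors which
Theorem~\ref{main} allows in each entry can thus be fixed in terms of
the volume of the computational domain, and it need not be reduced
when the mesh is refined.

\end{document}
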